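# Single-Linkage Hierarchies with Differential Privacy: Every Stable Merge Can Be Released

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering methods that find arbitrary shapes, such as WaveCluster and single linkage, return connected components. One record can join two components, so a differentially private algorithm cannot reliably detect connections that depend on only a few records. We show that essentially nothing else has to be lost. We give a polynomial-time, purely $\epsilon$-differentially private algorithm, PrivLink, that releases an entire single-linkage hierarchy. With high probability it reports no false merge at any level, and it reports every merge that survives the deletion of any $\Delta$ records, where $\Delta$ is $1/\epsilon$ times a polylogarithm of the domain size. The result covers private weighted edges of an arbitrary graph and private points in a fixed dimension. It also gives a cluster-level guarantee for WaveCluster with any finite wavelet filter, at all thresholds at once. Among algorithms that avoid false merges, the guarantee is optimal for every dataset and every pair, up to a polylogarithmic factor in $\Delta$. In contrast, any method that works from noisy grid counts needs $\Delta$ polynomial in the grid size.

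## 1 Introduction

Connectivity is the usual way to describe clusters of arbitrary shape. Single linkage joins two objects when a chain of short steps leads from one to the other. WaveCluster [22] smooths a grid of counts with a wavelet transform and joins adjacent dense cells. Varying the step length or the density threshold produces a hierarchy of clusters.

Chen, Yu and Chirkova [7] studied WaveCluster under differential privacy. Their opening example is a single record that bridges two clusters, and they identify spurious merges and splits as a main source of error. Their utility theorems describe which cells are declared dense, but not which cells end up in the same cluster. They leave hierarchical clustering to future work.

The bridge example shows that some connections cannot be released. We ask whether these fragile connections are the only obstacle. Let $h_D(u,v)$ be the level at which $u$ and $v$ merge on dataset $D$. Let $h_D^\Delta(u,v)$ be the largest value this level can take after fewer than $\Delta$ records are deleted. We want a private hierarchy $\hat h$ with

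$$h_D(u,v)\ \le\ \hat h(u,v)\ \le\ h_D^{\Delta}(u,v)\qquad\text{for all pairs }u,v.\tag{1}$$

The left inequality forbids false merges. Together, the two inequalities say that every merge level that is stable under such deletions is reported exactly. Nothing is assumed about shape or separation, and neither the radius nor the density threshold is relaxed.

For one pair, (1) follows from known methods with logarithmic $\Delta$ [10]. Two difficulties arise for all pairs.

- A stable connection may consist of $\Delta$ long, thin paths. No part of it is dense, and both local noise and subsampling destroy it.
- One record can matter to very many pairs at very many levels. For example, the edge that closes a path into a cycle raises the connectivity of every pair.

We achieve (1) in polynomial time with $\Delta=O(L^7/\epsilon)$, where $L$ is logarithmic in the domain size and the inverse failure probability (Theorems 1 and 2). To our knowledge, the bounds that follow from earlier work are polynomial in the number of objects being clustered.

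Our technique, PrivLink, justifies each merge by a *certificate* with two parts: a flow showing that the merge is not too early, and a separator showing that it is not too late. We prove that a constant fraction of the remaining clusters always have certificates that barely overlap, even though these certificates lie at different levels. The total value of such a family therefore has low sensitivity. Selecting the merges is a discrete problem of exponential size. We solve it one bit at a time, alternating log-concave sampling with randomized rounding. The certificates themselves are never released.

We then apply PrivLink to WaveCluster (Theorem 3) and prove lower bounds (Theorems 4 and 5). The results are theoretical: the constants and the exponent 7 are too large for direct use.

## 2 Related Work

Qiu and Yi [19] give a private DBSCAN algorithm in fixed dimension. It relaxes the radius by a factor $3+\eta$ and the density threshold by an additive term, and they show that the factor 3 is necessary under their definition. Guarantee (1) relaxes the dataset instead. Imola et al. [13] study private hierarchical clustering under Dasgupta's cost, a global objective that does not control individual merge levels.

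For private graphs, Kalemaj et al. [15] estimate the number of connected components. Aamand et al. [1] release a Gomory–Hu tree of an $n$-vertex graph with additive error $\tilde O(n/\epsilon)$. This gives one level of (1) with $\Delta=\tilde O(n/\epsilon)$. In Sealfon's model [21] the edges are public and only small changes of weight are hidden. Here we hide the existence of an edge of any weight.

Measuring error by the number of changed records goes back to inverse sensitivity [3]. The shifted inverse mechanism [10] gives a guarantee of the form (1) for one monotone statistic. Later work treats black-box and vector-valued functions [2, 17]. Composing such a mechanism over the pairs, or over the $n-1$ merges, leaves $\Delta$ polynomial in $n$.

Several of our ingredients are classical.

- The phases follow Borůvka's algorithm [6].
- Linear programs with capacity constraints were used to limit sensitivity in [16].
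- The proof of Lemma 4 adapts the girth argument of Awerbuch, Azar and Bartal [4] and uses region growing [11].
- The rounding step is that of Raghavan and Thompson [20].

The new parts are the packing of certificates across all levels and the private procedure that selects the certified merges.

## 3 Preliminaries

We first recall the privacy tools we need, and then define the clustering problem.

### 3.1 Differential Privacy

A dataset is a function $D:\mathcal X\to\mathbb N$ that counts the records at each element of a finite set $\mathcal X$. We write $D(Z)=\sum_{x\in Z}D(x)$. Two datasets are neighbors if one is obtained from the other by adding one record.

**Definition 1** ([8]). An algorithm $A$ is $\epsilon$-differentially private if $\Pr[A(D)\in S]\le e^\epsilon\Pr[A(D')\in S]$ for all neighbors $D,D'$ and all events $S$.

Budgets add under adaptive composition, post-processing is free, and $k$ changed records cost a factor $e^{k\epsilon}$ [9]. Throughout, $0<\epsilon\le1$, and the failure probability satisfies $0<\beta\le1/2$.

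**Exponential Mechanism** [18]. If $g_D$ changes by at most $\sigma$ between neighbors, then sampling with density proportional to $e^{g_D}$ is $2\sigma$-differentially private.

**Log-Concave Sampling** [5, Section 6]. Let $g$ be a concave, $\Lambda$-Lipschitz function on $[0,1]^N$, given by an evaluation oracle, and let $0<\xi\le1/2$. In time $\mathrm{poly}(N,\Lambda,1/\xi)$ one can sample from a distribution whose density is everywhere within a factor $e^{\pm\xi}$ of the density proportional to $e^g$. We call this procedure $\mathrm{Sample}(g)$.

The following bound is standard (see [14]).

**Lemma 1.** If $x=\mathrm{Sample}(g)$, then $\mathbb E\,g(x)\ge\max g-2N$.

*Proof.* Let $x^*$ maximize $g$, put $\phi=g(x^*)-g\ge0$, and let $I(t)=\int e^{-t\phi}$. For $t\ge1$, convexity gives $t\phi(x^*+(y-x^*)/t)\le\phi(y)$. Integrating over this shrunken copy of the cube gives $I(t)\ge t^{-N}I(1)$. Differentiating at $t=1$ shows that $\mathbb E\phi\le N$ under the exact density. The sampler loses a factor of at most $e^\xi\le2$. ∎

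### 3.2 Single Linkage

Let $\Omega=V\sqcup\mathcal X$ be a finite public set. The $n\ge2$ elements of $V$ are the *anchors*. They are always present and are the objects whose hierarchy we release. The elements of $\mathcal X$ are *locations*, and a location $x$ is *occupied* if $D(x)>0$.

A public symmetric dissimilarity $w$ assigns each pair in $\Omega$ a level in $\{1,\dots,T\}$. Only the order of the levels matters, so we assume $T\le|\Omega|^2$. Let $\Gamma_\tau$ be the graph on $\Omega$ that joins the pairs with $w\le\tau$. Thus $\Gamma_0$ has no edges and $\Gamma_T$ is complete.

For distinct anchors $u,v$, the merge level $h_D(u,v)$ is the least $\tau$ such that $\Gamma_\tau$ has a $u$–$v$ path through anchors and occupied locations. We define $h_D^\Delta(u,v)$ as the maximum of $h_{D'}(u,v)$ over all $D'$ obtained from $D$ by deleting fewer than $\Delta$ records.

**Definition 2.** A *fan* at a location $x$ is a set $Y\subseteq\Omega\setminus\{x\}$ such that $w(y,y')>\max\{w(x,y),w(x,y')\}$ for all distinct $y,y'\in Y$. We let $\omega\ge1$ be a public upper bound on the size of every fan.

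The parameter $\omega$ is a constant in the two main settings.

**Private edges.** The anchors are the vertices of a graph. A location is a possible edge $x=(u,v,\tau)$ of weight $\tau<T$, with $w(x,u)=w(x,v)=\tau$. All other dissimilarities equal $T$, which stands for "never merged". Then $\omega=2$, and $h_D$ is the single-linkage hierarchy of an arbitrary weighted multigraph.

**Private points.** Here $\Omega\subset\mathbb R^d$, and $w$ is the rank of the Euclidean distance. The anchors are public reference points, and $h_D$ is the single-linkage hierarchy of $V\cup D$ restricted to $V$. The directions from $x$ to the points of a fan make pairwise angles above $60^\circ$. A volume bound therefore allows $\omega=3^d$.

### 3.3 WaveCluster

WaveCluster turns a count matrix $M$ into a transformed matrix with entries $W_a=\sum_c\psi_{a,c}M_c$. We scale the filter so that $|\psi_{a,c}|\le1$; its coefficients may be negative. Suppose that each count affects at most $b$ transformed cells and that each transformed cell has at most $\nu$ adjacent cells. For a fixed finite filter and a fixed dimension, $b$ and $\nu$ are constants. For the Haar transform, $b=1$ and $W_a$ is a sum of counts.

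Let $J$ be a public upper bound on the number of points. At threshold $j\in\{1,\dots,J\}$, a cell $a$ is *significant* if $W_a\ge j$. The clusters are the connected components of the significant cells. The *margin* of two distinct cells is

$$\mathrm{mar}_j(u,v)=\min_Y\sum_{a\in Y}\max\{0,\lfloor W_a\rfloor-j+1\},$$

where $Y$ ranges over sets of cells that meet every grid path from $u$ to $v$, endpoints included. It is the total amount, in whole units, by which $W$ must be lowered to disconnect the pair. A wide, shallow neck has a large margin even if each of its cells is barely significant.

**Problem Statement.** Given $D$, $\epsilon$ and $\beta$, release an $\epsilon$-differentially private hierarchy on $V$ that satisfies (1) with probability at least $1-\beta$, with $\Delta$ as small as possible.

## 4 Approaches

We first discuss the approach of perturbing the counts. We then describe certificates, the algorithm PrivLink, and its application to WaveCluster.

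### 4.1 Noisy Counts

The PrivQT technique of [7] adds independent Laplace noise to $M$ and clusters the result.

**Discussion.** This detects a connection when every cell along some path is well above the threshold. It cannot detect a connection whose strength is spread over many cells, because noise accumulates along the whole boundary between the clusters. Theorem 5 shows that no post-processing repairs this.

### 4.2 Certificates and Plans

PrivLink maintains a public set $F$ of *links* $(s,t,\tau)$ between anchors and a public set $U\subseteq V$ of *active* anchors. Write $N=|U|$. Let $F_\tau$ be the graph of links with level at most $\tau$, and let $H_\tau=\Gamma_\tau\cup F_\tau$.

A set $Z\subseteq\mathcal X$ *separates* anchors $s$ and $t$ at level $\tau$ if it meets every $s$–$t$ path in $H_\tau$. Let $c_\tau(s,t)$ be the least value of $D(Z)$ over such sets, or $\infty$ if there is none. This quantity is nondecreasing in $\tau$, with $c_0=0$ and $c_T=\infty$. When $F$ is empty, $c_\tau(u,v)\ge\Delta$ holds exactly when $h_D^\Delta(u,v)\le\tau$.

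An *option* for $s\in U$ is a pair $(t,\tau)$ with $t\in U\setminus\{s\}$ and $1\le\tau\le T$. It is *valid* if

1. $c_\tau(s,t)\ge1$, and
2. $c_{\tau-1}(s,t')<\Delta$ for every $t'\in U\setminus\{s\}$.

An $s$–$t$ *flow* $f$ at level $\tau$ is a nonnegative weighting of the simple $s$–$t$ paths in $H_\tau$ such that the total weight $f(x)$ through each location $x$ is at most $D(x)$. Its value $|f|$ is the total weight of all paths.

Fix a parameter $\theta$. A *certificate* for the option $(t,\tau)$ of $s$ is a pair $(f,Z)$, where

- $f$ is an $s$–$t$ flow at level $\tau$ with $|f|\le\theta$, and
- $Z$ separates $s$ from every other active anchor at level $\tau-1$.

Its *reward* is

$$|f|/\theta-D(Z)/\Delta.$$

A reward is at most 1. A positive reward implies $|f|>0$ and $D(Z)<\Delta$, so **only valid options have certificates of positive reward**.

Each location $x$ provides two resources. A certificate uses the amount $f(x)/D(x)$ of the first, where $0/0=0$. It uses the amount $1/\omega$ of the second if $x\in Z$, and none otherwise. All of these amounts lie in $[0,1]$.

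A *plan* is a finitely supported nonnegative weighting of certificates in which the weighted use of every resource is at most a cap $K$. Its *value* is its weighted total reward. Given a set $O_s$ of options for each $s\in U$, we consider plans that use only these options and define three optimal values.

- $\mathrm{val}(O)$ is the best value when the certificates of each $s$ have total weight at most 1.
- $\Psi(a)$, for $a\in[0,1]^U$, is the best value when this total weight is at most $a_s$.
- $\Phi(p)$, for $p\in[0,1]^U$ and given splits $O_s=O_s^0\sqcup O_s^1$, is the best value when each $s$ has weight at most $1-p_s$ on $O_s^0$ and at most $p_s$ on $O_s^1$.

The flows form polytopes, so these are values of finite linear programs. Note that $\max\Phi=\max\Psi=\mathrm{val}(O)$.

### 4.3 Private Linkage (PrivLink)

Algorithm 1 gives the pseudocode.

**Algorithm 1: PrivLink**

**Input:** dataset $D$, public $(\Omega,V,w,\omega)$, budget $\epsilon$, failure probability $\beta$
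**Output:** a hierarchy $\hat h$ on $V$

```
 1  F = ∅;  U = V
 2  repeat R times, stopping early if |U| = 1:
 3      O_s = all options of s, for each s in U
 4      repeat L times:
 5          split each O_s into parts O_s^0, O_s^1 whose sizes differ by at most 1
 6          p = Sample(λΦ)
 7          independently, O_s = O_s^1 with probability p_s, else O_s = O_s^0
 8      a = Sample(λ(Ψ(a) − 0.01 Σ_s a_s))
 9      accept s if O_s = {(t_s, τ_s)} and a_s ≥ 0.01
10      choose at least a third of the accepted anchors,
            so that no chosen s has its target t_s chosen
11      for each chosen s: add (s, t_s, τ_s) to F and remove s from U
12  return ĥ(u,v) = least τ such that F_τ connects u and v (T if there is none)
```

Each phase narrows the options of every active anchor to at most one (Lines 4–7). It then tests the surviving options (Lines 8–9) and attaches accepted anchors to anchors that remain active (Lines 10–11).

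Line 10 is always possible. The graph of arrows $s\to t_s$ has out-degree at most one and no loops, so it is 3-colorable. We take the color class with the most accepted anchors. Lines 5 and 10 use fixed rules that do not read $D$.

**Budget Allocation.** We set

$$L=\lceil\log_2(|\Omega|^3/\beta)\rceil,\qquad R=150L,\qquad \eta=\frac1{200L},\qquad K=\frac{9L}{\eta^2},\qquad \lambda=30000L.$$

Then $L\ge4$, and each anchor has at most $nT\le2^L$ options. There are at most $Q=R(L+1)$ calls to Sample, and each receives budget $\epsilon/Q$. To arrange this, we set

$$\xi=\frac{\epsilon}{4Q},\qquad \theta=\Big\lceil\frac{4Q\lambda K}{\epsilon}\Big\rceil,\qquad \kappa=50\,\omega L\theta,\qquad \Delta=4\omega\kappa=O\Big(\frac{\omega^2L^7}{\epsilon}\Big).$$

### 4.4 Private Linkage for WaveCluster (PrivLink$_W$)

PrivLink$_W$ computes $W$ exactly and builds a graph whose vertices are the cells. For each adjacent pair $a,a'$ and each $j\in\{1,\dots,J\}$ with $j\le\min\{W_a,W_{a'}\}$, it inserts one edge of weight $J+1-j$. It runs PrivLink on this graph with $T=J+1$ and budget $\epsilon/(b\nu)$. Cells $u,v$ are reported together at threshold $j$ if $\hat h(u,v)\le J+1-j$.

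All thresholds are released at once, so the analyst can choose a threshold afterwards at no further privacy cost.

## 5 Privacy and Utility Analysis

We first establish privacy and running time, and then prove the utility guarantees.

### 5.1 Privacy Analysis

**Lemma 2.** The functions $\Phi$ and $\Psi$ are concave and 1-Lipschitz in each coordinate. At any fixed argument, each changes by at most $K/\theta$ between neighboring datasets.

*Proof.* A convex combination of plans is a plan, which gives concavity. If a weight limit decreases by $\delta$, we discard weight at most $\delta$ and lose value at most $\delta$. This gives the Lipschitz bound.

Let $D'$ be $D$ with one more record at $x$. A plan for $D$ is also a plan for $D'$. Only certificates with $x\in Z$ lose reward, and each loses $1/\Delta$. Their total weight is at most $\omega K$, so the loss is at most $\omega K/\Delta\le K/\theta$.

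Conversely, take a plan for $D'$. In each of its flows, multiply the weight of every path through $x$ by $D(x)/D'(x)$. The result is a flow for $D$, and no resource use increases. The value of the flow decreases by $f(x)/D'(x)$, which is exactly its former use of the first resource at $x$. The plan therefore loses at most $K/\theta$ from its flows, and no separator becomes more expensive. ∎

**Theorem 1.** PrivLink is $\epsilon$-differentially private. It runs in time polynomial in $|\Omega|$, the input size, $1/\epsilon$ and $\log(1/\beta)$.

*Proof.* Only Lines 6 and 8 read $D$. Given the earlier samples and coins, the sets $F$, $U$ and $O_s$ are fixed. By Lemma 2, each call is private with parameter $2\lambda K/\theta+2\xi\le\epsilon/Q$. Composition over at most $Q$ calls proves privacy.

For the running time, it suffices to evaluate $\Phi$ and $\Psi$. Their linear programs have $O(|\Omega|)$ constraints. To separate the dual program, we must find, for each of polynomially many options, a certificate that maximizes its reward minus the price of its resources. This splits into a minimum-cost flow problem and a minimum-weight vertex separator problem. Both are solvable in polynomial time, so the ellipsoid method applies [12]. ∎

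### 5.2 Utility Analysis

#### 5.2.1 Existence of a Valuable Plan

Fix any $D$, $F$ and $U$ with $N\ge2$. For $s\in U$, define

$$\rho_s=\min\{\tau:\ c_\tau(s,t)\ge\kappa\text{ for some }t\in U\setminus\{s\}\}\in\{1,\dots,T\}.$$

We construct separators at the levels $\rho_s-1$ and flows at the levels $\rho_s$. Both constructions sweep from high levels to low levels. They are used only in the analysis.

**Lemma 3.** There are sets $Z_s$, for $s\in U$, such that:

1. $Z_s$ separates $s$ from every other active anchor at level $\rho_s-1$;
2. each location lies in at most $\omega$ of the sets;
3. $D(Z_s)\le\Delta/2$ for at least $N/2$ anchors $s$.

*Proof.* Start with $S$ equal to the set of unoccupied locations. For $\tau=T-1,\dots,0$, do the following. While some active $s\ne t$ with $c_\tau(s,t)<\kappa$ are connected in $H_\tau-S$, add to $S$ a cheapest set separating them at level $\tau$.

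Each addition increases the number of components of $H_\tau-S$ that contain an active anchor, and lowering $\tau$ does not decrease this number. So there are fewer than $N$ additions, and the final set satisfies $D(S)\le\kappa N$.

Let $X_s$ be the component of $s$ in $H_{\rho_s-1}-S$. By the definition of $\rho_s$, it contains no other active anchor. Let $Z_s\subseteq S$ be the set of vertices outside $X_s$ that are adjacent to $X_s$ in $H_{\rho_s-1}$. Claim 1 follows.

For claim 2, fix a location $x$. For every $s$ with $x\in Z_s$, choose a neighbor $x_s\in X_s$ of $x$ in $H_{\rho_s-1}$. Links join only anchors, so $w(x,x_s)\le\rho_s-1$. Consider two such anchors $s\ne t$ with $\rho_s\le\rho_t$, and suppose that

$$x_s=x_t\qquad\text{or}\qquad w(x_s,x_t)\le\max\{w(x,x_s),w(x,x_t)\}.\tag{2}$$

Then $x_s$ and $x_t$ are connected in $H_{\rho_t-1}-S$. Hence $s\in X_t$, a contradiction. So the points $x_s$ are distinct and form a fan at $x$, and there are at most $\omega$ of them.

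Finally, $\sum_sD(Z_s)\le\omega D(S)\le\omega\kappa N=N\Delta/4$. Claim 3 follows from Markov's inequality. ∎

**Lemma 4.** If each $O_s$ contains all options of $s$, then $\mathrm{val}(O)\ge N/16$.

*Proof.* Let $U'$ be the set of anchors in claim 3 of Lemma 3. Call a flow *full for $s$* if it has value $\theta$ and goes from $s$ to a single other active anchor at level $\rho_s$.

Consider the linear program that puts weights on full flows for anchors in $U'$. Each anchor may have total weight at most 1, and the weighted flow through each location $x$ may be at most $D(x)$. We show that the maximum total weight is at least $N/8$. This proves the lemma: pairing each full flow for $s$ with $Z_s$ gives reward at least $1/2$, and every resource is used at most $1\le K$ in total.

For the rest of the proof, delete the unoccupied locations. A *length function* $\ell$ is nonnegative on locations and zero on anchors. The length of a walk is the sum of the lengths of its vertices. Write $\mathrm{vol}(\ell)=\sum_xD(x)\ell(x)$ and $\ell(f)=\sum_xf(x)\ell(x)$.

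*Step 1: duality.* Suppose the maximum is less than $N/8$. Then there are numbers $\alpha_s\ge0$ and a length function $\ell_0$ with

$$\sum_{s\in U'}\alpha_s+\mathrm{vol}(\ell_0)<N/8$$

such that $\alpha_s+\ell_0(f)\ge1$ whenever $f$ is full for $s\in U'$. The set $A=\{s\in U':\alpha_s\le1/2\}$ has at least $N/4$ elements. Put $\ell=2\theta\ell_0$. Then $\mathrm{vol}(\ell)\le N\theta$, and $\ell(f)\ge\theta$ whenever $f$ is full for an anchor in $A$.

Fix $s\in A$ and $t\in U\setminus\{s\}$. Every $s$–$t$ flow at level $\rho_s$ satisfies $|f|-\ell(f)\le\theta$. This is clear if $|f|<\theta$. Otherwise, scaling $f$ down to value $\theta$ shows that $\ell(f)\ge|f|$. Apply duality to the problem of maximizing $|f|-\ell(f)$. It gives a length function $y^{s,t}$ with $\mathrm{vol}(y^{s,t})\le\theta$ such that every $s$–$t$ path in $H_{\rho_s}$ has $(\ell+y^{s,t})$-length at least 1.

*Step 2: pushing the anchors apart.* Let $r=1/(2L)$ and start with $z=\ell$. Process the anchors $s\in A$ in nonincreasing order of $\rho_s$. While some $t\in U\setminus\{s\}$ is at $z$-distance less than $r$ from $s$ in $H_{\rho_s}$, add $y^{s,t}$ to $z$ and record the pair $\{s,t\}$. During this process lengths only grow and the current graph only shrinks, so distances never decrease.

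The recorded pairs contain no repeated pair and no cycle of length at most $2L$. To see this, consider the first pair recorded on such a cycle. Just after it is recorded, its endpoints are at distance at least 1. Every other pair on the cycle is at distance less than $r$ at a later moment, and hence also at this moment. The rest of the cycle thus gives a walk of length less than $2Lr=1$ between those endpoints, a contradiction.

A graph with $N\le2^L$ vertices and at least $2N$ edges has a subgraph of minimum degree at least 3. Breadth-first search in that subgraph finds a cycle of length at most $2L$. So fewer than $2N$ pairs are recorded. At the end,

$$\mathrm{vol}(z)\le3N\theta,$$

and every $s\in A$ is at $z$-distance at least $r$ in $H_{\rho_s}$ from all other active anchors.

*Step 3: a lower bound on the volume.* For $s\in A$ and a location $x$, let $d_s(x)$ be the least $z$-length of a walk from $s$ to a neighbor of $x$ in $H_{\rho_s}$. For each $\gamma\in[0,r/2)$, the set

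$$\{x:\ d_s(x)\le\gamma<d_s(x)+z(x)\}$$

meets every path in $H_{\rho_s}$ from $s$ to another active anchor. Indeed, it contains the first vertex of the path whose distance from $s$, including its own length, exceeds $\gamma$. By the definition of $\rho_s$, this set holds at least $\kappa$ records. Integrating over $\gamma$ gives

$$\kappa r/2\ \le\sum_{x:\ d_s(x)<r/2}D(x)z(x).\tag{3}$$

Each location $x$ appears in (3) for at most $\omega$ anchors $s\in A$. For each such $s$, choose a vertex $x_s$ with $w(x,x_s)\le\rho_s$ that is reached from $s$ in $H_{\rho_s}$ by a walk of length less than $r/2$. If (2) held for two such anchors $s\ne t$, they would be joined by a walk of length less than $r$ at level $\max\{\rho_s,\rho_t\}$. Step 2 excludes this, so the points $x_s$ are distinct and form a fan.

Summing (3) over $A$ gives $(N/4)\kappa r/2\le3\omega N\theta$, that is, $\kappa\le48\,\omega L\theta$. This contradicts the choice of $\kappa$. ∎

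#### 5.2.2 Utility Analysis for PrivLink

**Lemma 5.** Condition on any state with $N\ge2$ at the start of a phase. In that phase:

1. the expected number of accepted anchors is at least $N/50$;
2. the probability that some accepted option is invalid is at most $2Ne^{-3L}$.

*Proof.* Consider one execution of Lines 5–7. By Lemma 1,

$$\mathbb E\,\Phi(p)\ge\mathrm{val}(O)-2N/\lambda\ge\mathrm{val}(O)-\eta N.$$

Given $p$, fix an optimal plan for $\Phi(p)$ in which all rewards are positive. After the coins of Line 7 are tossed, keep the certificates of each $s$ that lie in its chosen part, and divide their weights by the probability of that part. Each anchor then has total weight at most 1. The resulting value lies in $[0,N]$ and has mean $\Phi(p)$.

The use of any resource is now a sum of independent variables in $[0,1]$, one for each anchor, with mean at most $K$. By the Chernoff bound, it exceeds $(1+\eta)K$ with probability at most $e^{-\eta^2K/3}=e^{-3L}$. There are at most $2^L$ resources. So except with probability $e^{-2L}\le\eta$, dividing all weights by $1+\eta$ gives a plan for the new option sets. The exceptional event and the division each cost at most $\eta N$ in expectation.

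One execution therefore lowers $\mathbb E\,\mathrm{val}(O)$ by at most $3\eta N$. By Lemma 4, after $L$ executions,

$$\mathbb E\,\mathrm{val}(O)\ge N/16-3\eta LN=0.0475N,$$

and each $O_s$ has at most one element.

Let $g(a)=\Psi(a)-0.01\sum_sa_s$. Then $\max g\ge\mathrm{val}(O)-0.01N$, so Lemma 1 gives $\mathbb E\,g(a)\ge0.03N$. On the other hand,

$$g(a)\ \le\sum_{s:\ O_s\ne\emptyset}a_s\ \le\ \#\{\text{accepted anchors}\}+0.01N.$$

This proves claim 1.

If the remaining option of $s$ is invalid, it has no certificate of positive reward, so $\Psi$ does not depend on $a_s$. Under the exact density, $a_s$ is then exponential with rate $0.01\lambda$, conditioned to lie in $[0,1]$. Hence $\Pr[a_s\ge0.01]\le e^{-\lambda/10^4}=e^{-3L}$. The sampler loses a factor of at most 2, and a union bound proves claim 2. ∎

**Theorem 2.** For every dataset $D$, with probability at least $1-\beta$, the output of PrivLink satisfies

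$$h_D(u,v)\le\hat h(u,v)\le h_D^\Delta(u,v)\qquad\text{for all distinct }u,v\in V,$$

where $\Delta=O\big(\omega^2\log^7(|\Omega|/\beta)/\epsilon\big)$. In particular, for a weighted graph with $n$ vertices and private edges, $\Delta=O(\log^7(nT/\beta)/\epsilon)$.

*Proof.* By Lemma 5, each phase with $N\ge2$ removes at least $N/150$ anchors in expectation. So more than one active anchor remains after $R=150L$ phases with probability at most $ne^{-L}\le\beta/4$. An invalid option is accepted in some phase with probability at most $300Lne^{-3L}\le\beta/4$. Assume that neither event occurs.

For the left inequality, we show by induction that every link $(s,t,\tau)$ satisfies $h_D(s,t)\le\tau$. By validity, $H_\tau$ has an $s$–$t$ path that avoids unoccupied locations. By the induction hypothesis, each earlier link on this path can be replaced by a path in $\Gamma_\tau$ that also avoids them. This proves the claim, and hence $h_D\le\hat h$.

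For the right inequality, fix $u,v$ and let $\tau=h_D^\Delta(u,v)$. We show that the following invariant holds after every phase:

> Either $F_\tau$ connects $u$ to $v$, or it connects each of them to an active anchor.

Initially $u$ and $v$ are themselves active. Suppose that at the start of a phase $F_\tau$ does not connect them, but connects $u$ to an active $s$ and $v$ to an active $s'$. Then $s\ne s'$. Any set $Z\subseteq\mathcal X$ with $D(Z)<\Delta$ misses some $u$–$v$ path in $\Gamma_\tau$, and links extend this path to $s$ and $s'$. Thus $c_\tau(s,s')\ge\Delta$.

If $s$ is removed in this phase, validity gives $c_{\tau_s-1}(s,s')<\Delta$, so $\tau_s\le\tau$. The new link then belongs to $F_\tau$ and connects $u$ to $t_s$, which remains active by Line 10. The same argument applies to $v$, so the invariant is preserved.

At the end only one anchor is active. Hence $F_\tau$ connects $u$ to $v$, and $\hat h(u,v)\le\tau$. ∎

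#### 5.2.3 Utility Analysis for PrivLink$_W$

**Theorem 3.** Let $G$ be the number of transformed cells. PrivLink$_W$ is $\epsilon$-differentially private and runs in time polynomial in $G$, $J$, the input size, $1/\epsilon$ and $\log(1/\beta)$. There is a bound $\Delta_W=O(b\nu\log^7(GJ/\beta)/\epsilon)$ such that, with probability at least $1-\beta$, the following hold for all thresholds $j$ and all distinct cells $u,v$:

1. if $u$ and $v$ are reported together, they lie in the same true cluster;
2. if $\mathrm{mar}_j(u,v)\ge\Delta_W$, they are reported together.

If the filter is nonnegative with smallest positive coefficient $\psi_{\min}$, then claim 2 covers every pair that stays in a common cluster after the deletion of any set of at most $\lceil1/\psi_{\min}\rceil\Delta_W$ points. For the Haar transform, $\psi_{\min}=1$.

*Proof.* One point changes at most $b$ values of $W$, each by at most 1. It therefore adds or removes at most $b\nu$ edges. Privacy and running time follow from Theorem 1. Let $\Delta_W$ be the value of $\Delta$ in Theorem 2 for budget $\epsilon/(b\nu)$. Claim 1 is the left inequality of that theorem.

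Suppose that $u$ and $v$ are not reported together at threshold $j$. By the right inequality, deleting some set of fewer than $\Delta_W$ edges disconnects them at level $J+1-j$. At this level, adjacent significant cells $a,a'$ are joined by $\lfloor\min\{W_a,W_{a'}\}\rfloor-j+1$ edges.

Let $Y$ contain all cells that are not significant, together with the lower-valued cell of each adjacent significant pair whose edges are all deleted. Then $Y$ meets every grid path from $u$ to $v$, and its cost is at most the number of deleted edges. So $\mathrm{mar}_j(u,v)<\Delta_W$, which proves claim 2.

For a nonnegative filter, deleting a point raises no value of $W$. While $W_a\ge j$, some point can be deleted that lowers $W_a$ by at least $\psi_{\min}$. So at most $\lceil1/\psi_{\min}\rceil\,\mathrm{mar}_j(u,v)$ deletions make all cells of an optimal set $Y$ insignificant. This proves the last statement. ∎

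## 6 Quantitative Measures and Lower Bounds

The measure $2CE$ of [7] counts the pairs on which the true and private results disagree. We use its direct analogue for clusterings. Fix a level $\tau$ and a distribution $\pi$ on pairs of anchors. Let $2CE$ be the $\pi$-probability that a pair is together in exactly one of the true and released clusterings at level $\tau$.

The probability that a pair is connected but fragile is

$$\mathrm{frag}_k=\pi\{(u,v):\ h_D(u,v)\le\tau<h_D^k(u,v)\}.$$

Theorem 2 gives $2CE\le\mathrm{frag}_\Delta$ for all $\tau$ and $\pi$ simultaneously. An error of this form is necessary on every dataset.

**Theorem 4.** Let $A$ be an $\epsilon$-differentially private algorithm that outputs a hierarchy $\hat h$.

1. Suppose that $\hat h\ge h_D$ with probability at least $1-\beta$ on every dataset, and let $k=1+\lfloor\ln(1/(2\beta))/\epsilon\rfloor$. Then for every $D$ and every pair $u,v$, we have $\hat h(u,v)\ge h_D^k(u,v)$ with probability at least $1/2$. Consequently, $\mathbb E[2CE]\ge\mathrm{frag}_k/2$.
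2. In the private-edge setting, suppose that $A$ satisfies (1) with probability at least $1/2$ on every dataset, for an integer $\Delta\ge1$. Then $\Delta\ge\ln(|\mathcal X|/2)/\epsilon$.

*Proof.* For claim 1, let $D'$ attain the maximum in the definition of $h_D^k(u,v)$. On $D'$, the event $\hat h(u,v)<h_D^k(u,v)$ has probability at most $\beta$. On $D$, it therefore has probability at most $e^{\epsilon(k-1)}\beta\le1/2$.

For claim 2, consider the $|\mathcal X|$ datasets that consist of $\Delta$ copies of one edge. On each of them, (1) determines the output, and these outputs are distinct. On the empty dataset, each of these outputs has probability at least $e^{-\epsilon\Delta}/2$. These probabilities sum to at most 1. ∎

For $\beta=1/|\Omega|$ and constant $\omega$, the lower bound involves $\Theta(L/\epsilon)$ deletions and the upper bound involves $O(L^7/\epsilon)$. Noisy counts cannot approach these bounds.

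**Theorem 5.** Consider the Haar transform on a $2k\times2k$ count matrix, with $k\ge3$ and the usual grid adjacency. Suppose an algorithm sees only $M$ with independent $\mathrm{Lap}(1/\epsilon)$ noise added to each entry. If it satisfies claims 1 and 2 of Theorem 3 with probability at least $0.9$ on every input, with margin bound $\Delta\ge1$, then

$$\Delta>\min\{k/20,\ \sqrt k/(40\epsilon)\}.$$

*Proof.* Suppose not. Leave one interior column of the $k\times k$ transformed grid empty, and put $\lceil\Delta\rceil$ points in every other cell. Take $j=1$, and take $u,v$ on opposite sides of the column. They are reported together with probability at most $0.1$.

Now add one point at a fixed position in each cell of the column, independently with probability $q=20\Delta/k\le1$. By Chebyshev's inequality, at least $\Delta$ points are added with probability at least $0.94$. In that case the margin of $u,v$ is at least $\Delta$. So they are reported together with probability at least $0.84$.

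For each affected count, the $\chi^2$-divergence of the new noisy distribution from the old one is at most $q^2(e^\epsilon-1)^2\le4q^2\epsilon^2$. For the whole matrix it is at most $e^{4kq^2\epsilon^2}-1\le e-1$. The total variation distance is therefore at most $\sqrt{e-1}/2<0.66$. This contradicts the gap of $0.74$ between the two probabilities. ∎

## 7 Conclusion

We have shown that the fragility of individual connections is essentially the only obstacle to private connectivity-based clustering. One polynomial-time release, under pure differential privacy, reports every stable merge at every level and no false merge. The guarantee applies to weighted graphs, to points in a fixed dimension, and to WaveCluster.

Three questions remain open. The first is whether $\Delta=O(L/\epsilon)$ is achievable. The second is whether the dependence on $\omega$, which can be exponential in the dimension for point data, can be removed. The third is whether the hierarchy can be released online as records arrive, since PrivLink uses all levels at once.
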